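# Computational complexity of two-stage stochastic programming with one unbounded integer variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Stougie proved that two-stage stochastic programming with independent random parameters is ♯P-hard. Their general formulation allows integer and unbounded variables, and we show that it is much harder than this. With finite discrete distributions it is NEXP-complete, and it is NEXP-hard to approximate within an additive constant even if the second-stage value always lies in $[-1/2,0]$. With uniform distributions, exact optimality of a given decision is undecidable, even for simple recourse in fixed dimension. Both results use an unbounded first-stage region and a single integer variable, which is unbounded and belongs to the second stage. Without integer second-stage variables the discrete problem is in PSPACE and the uniform problem is decidable. The discrete problem is also in PSPACE if the first-stage region is bounded, or if only the right-hand side is random.

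## 1 Introduction

A stochastic program is an optimization problem in which some decisions must be taken before all the data are known; [5] is a standard introduction. In this paper we determine how hard the two-stage problem is when its random parameters are independent. We use the formulation of Dyer and Stougie [10],

$$\max\{F(x)\mid Ax\le b,\ x\in X\},\qquad F(x)=c^Tx+Q(x),$$

with

$$Q(x)=E[\max\{\mathbf q^Ty\mid Wy\le \mathbf h-\mathbf Tx,\ y\in Y\}].$$

The sets $X\subset\mathbb R^n_{\ge0}$ and $Y\subset\mathbb R^{n_1}_{\ge0}$ impose non-negativity, and integrality of specified coordinates. Random objects are printed in bold, and the recourse matrix $W$ is deterministic. We allow any row to be an equation.

Dyer and Stougie showed that this problem is ♯P-hard. Hanasusanto, Kuhn and Wiesemann [13] corrected the proof for uniform distributions and extended it to highly accurate approximation. Buchheim [6] recently proved strong ♯P-hardness, and also ♯P-hardness with a single random variable. These results already hold for linear programs. For integer recourse with discrete distributions, an upper bound of $\mathrm{NP}^{\sharp\mathrm P}$ is stated in [10, Section 3.1]. All previous lower bounds that we know for the two-stage model lie within PSPACE.

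We go beyond PSPACE for both kinds of distribution. Recall that NEXP is the class of problems solvable in nondeterministic time $2^{p}$, with $p$ polynomial in the input size. It contains PSPACE and is known to differ from NP [2].

For discrete distributions we prove that the problem is NEXP-*complete* (Theorem 3.1). It therefore has no polynomial time algorithm, and this conclusion needs no complexity assumption. It also follows that the $\mathrm{NP}^{\sharp\mathrm P}$ bound cannot hold in general unless PSPACE = NEXP. For uniform distributions we prove that the exact problem is *undecidable* (Theorem 3.4). This is so for a family of programs of fixed dimension in which $Q$ can be evaluated exactly in polynomial time.

Each of these lower bounds uses an unbounded first-stage region and one unbounded integer variable in the second stage. They do not apply to purely linear programs. Theorems 3.2 and 3.5 show that this restriction is necessary, in the discrete case unless PSPACE = NEXP.

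Several of our tools have earlier sources. Encoding a truth assignment by the residues of one integer goes back to Stockmeyer and Meyer [25]. It was applied to Diophantine approximation in [19], and to two-stage integer programs with *explicitly listed* scenarios in [8, 16]; see also [9]. Those problems are in NP. Haase [12] encoded exponentially many bits by primes between consecutive cubes in his work on Presburger arithmetic. We have to produce exponentially many moduli from a fixed recourse matrix, independent entries and one integer variable, while keeping a constant gap.

Undecidability is known for integer programs with quadratic constraints [17], and for robust programs with decision-dependent uncertainty [21]. In our programs every constraint is linear in the decisions and the distributions are fixed, so all products must come from the expectation. Replacing integrality by a periodic penalty, as we do, is an idea of Richardson [22].

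Section 2 gives the upper bound that follows from the deterministic equivalent problem. The main results are in Section 3, and Section 4 records a consequence for more stages.

## 2 Complexity of the deterministic equivalent problem

All data are rational. Each entry of $\mathbf q,\mathbf T,\mathbf h$ is a constant or a random variable, and the entries are independent. A *discrete* entry is given by a finite list of values and their positive probabilities. A *uniform* entry is given by the endpoints of an interval.

An infeasible second-stage problem has value $-\infty$. As usual, we assume that the linear relaxation of the second stage is dual feasible for every realization of $\mathbf q$, so that it is never unbounded. All instances constructed below have this property.

**Definition 2.1** TWO-STAGE THRESHOLD. *Given a two-stage problem and a rational $\theta$, decide whether some $x\in X$ with $Ax\le b$ has $F(x)>\theta$.*

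Suppose that all distributions are discrete. List the scenarios $(q^k,T^k,h^k)$, $k=1,\dots,K$, with their probabilities $p^k$. The deterministic equivalent problem is

$$\max\Big\{c^Tx+\sum_k p^k(q^k)^Ty^k\ \Big|\ Ax\le b,\ x\in X,\ \ T^kx+Wy^k\le h^k,\ y^k\in Y\ \ \forall k\Big\}.$$

**Proposition 2.1** *With discrete distributions,* TWO-STAGE THRESHOLD *is in* NEXP.

PROOF. The deterministic equivalent is a rational mixed integer program that can be written down in exponential time. If such a program is feasible, it has either an optimal solution, or a feasible solution and an improving ray, of length polynomial in its own size [24]. We guess these and verify them. □

We will need two results of Cook, Gerards, Schrijver and Tardos [7]. Let $B$ be an integral matrix with $t$ columns whose subdeterminants are at most $\Delta$ in absolute value.

*Sensitivity.* If $Bz\le\beta$, and the system $Bz'\le\beta'$ is feasible, then the latter has a solution with $\|z-z'\|_\infty\le t\Delta\|\beta-\beta'\|_\infty$.

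*Proximity.* Suppose that a mixed integer program with constraints $Bz\le\beta$ has an optimal solution. Then every optimal solution of its linear relaxation is within $\ell_\infty$-distance $t\Delta$ of some optimal mixed integer solution.

## 3 Complexity of two-stage problems with integer recourse

The two kinds of distribution need different reductions, and we begin with the discrete kind.

### 3.1 Discrete distributions

Our reduction passes through a succinct form of Diophantine approximation.

**Definition 3.1** SUCCINCT ARC FITTING. *We are given a Boolean circuit that maps each $\omega\in\{0,1\}^m$ to integers $a,M,l,r$, written in binary, with $M\ge1$, $0\le 2a\le M$ and $0\le l\le r\le 2M$. For real $x$ let*

$$\ell(x,\omega)=\operatorname{dist}\Big(\frac{ax}{M},\ \Big[\frac lM,\frac rM\Big]+\mathbb Z\Big),\qquad L(x)=2^{-m}\sum_\omega \ell(x,\omega).$$

*Minimize $L(x)$.*

Note that $0\le\ell\le1/2$. To show that this problem is hard we use two known theorems.

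The first is the PCP theorem for NEXP ([3, 4]; see [2, Theorem 11.8]). Every language in NEXP has a polynomial time verifier of the following kind, for some constant $g\ge1$. From the input word and a random string $\rho$ of polynomial length, it computes a predicate $\varphi$ on $\{0,1\}^g$ and addresses $i_1,\dots,i_g\in\{0,\dots,2^\nu-1\}$, where $\nu$ is polynomial in the length of the word. It accepts a proof $\psi:\{0,\dots,2^\nu-1\}\to\{0,1\}$ if $\varphi(\psi(i_1),\dots,\psi(i_g))=1$. For a word in the language, some proof is accepted for all $\rho$. For any other word, each proof is rejected for at least half of the strings $\rho$.

The second is Ingham's theorem [15], in the following special case. As $u\to\infty$, the number of primes in $(u,u+u^{2/3}]$ is asymptotic to $u^{2/3}/\ln u$.

**Lemma 3.1** *There is a rational constant $\gamma>0$ for which it is* NEXP*-hard to distinguish instances with $L(x)=0$ for some integer $x\ge4$ from instances with $L(x)\ge2\gamma$ for all real $x$.*

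PROOF. Fix a NEXP-complete language and its verifier. Put $N=g+1$ and $\varepsilon=1/(8N)$.

To address $i$ we assign the interval $I_i=(j^3,j^3+j^2]$, where $j=2^\nu+i$. These intervals are disjoint. After increasing $\nu$ by a constant, we may assume that $I_i$ contains at least $j^2/(4\ln j)$ primes, all larger than $8N^2$.

Let $\sigma$ be a list of $16(\nu+1)^2$ independent uniform elements $\sigma_t$ of $\{1,\dots,2^{2\nu+2}\}$. Let $p_\sigma(i)$ be the first number $j^3+\sigma_t$ that is a prime in $I_i$, if there is one. It can be computed in polynomial time [1]. Each trial succeeds with probability at least $1/(16(\nu+1))$. Hence $p_\sigma(i)$ is defined for all addresses simultaneously with probability at least $1-2^\nu e^{-(\nu+1)}\ge1/2$. In that case we call $\sigma$ *good*.

Given $\sigma$ and $\rho$, write $\theta_t=x/p_\sigma(i_t)$ for $t=1,\dots,g$. Consider the tests

$$\begin{array}{lll}
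(\mathrm A_t)& \theta_t\in[0,1/N]+\mathbb Z, & t=1,\dots,g,\\[2pt]
(\mathrm B_t)& N\theta_t\in[-\varepsilon,0]+\mathbb Z, & t=1,\dots,g,\\[2pt]
(\mathrm C_s)& \displaystyle\sum_t\Big((-1)^{s_t}\theta_t+\frac{s_t}N\Big)\in\Big[\frac1{2N},\,1-\frac1{2N}\Big]+\mathbb Z,\quad & s\in\varphi^{-1}(0).
\end{array}$$

The *loss* of a test is the distance of its left side from the set on its right. There are at most $2g+2^g\le2^{g+1}$ tests. We pad the list to length $2^{g+1}$ with the trivial test $0\in\mathbb Z$. If one of the $g$ primes is undefined, we make all tests trivial.

After a translation, and a change of sign if necessary, each test has the form $\alpha x\in J+\mathbb Z$, with rational $\alpha\in[0,1/2]$ and a rational interval $J\subset[0,2]$. The input $\omega$ of our circuit consists of $\sigma$, $\rho$ and $g+1$ bits that select a test. The circuit outputs $\alpha$ and the endpoints of $J$ over a common denominator $M$. It can be built in polynomial time.

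Suppose that the word is in the language, and let $\psi$ be a proof that is always accepted. By the Chinese remainder theorem there is an integer $x\ge4$ with

$$x\equiv\psi(i)\lfloor p/N\rfloor\pmod p\qquad\text{for every address } i \text{ and every prime } p\in I_i.$$

The tests $(\mathrm A_t)$ hold, and the tests $(\mathrm B_t)$ hold because $N/p\le\varepsilon$. Modulo 1, the sum in $(\mathrm C_s)$ is within $g/(8N^2)<1/(2N)$ of $d/N$, where $d$ is the Hamming distance between $s$ and $(\psi(i_1),\dots,\psi(i_g))$. Since $\varphi(s)=0$, we have $1\le d\le N-1$. So $(\mathrm C_s)$ holds as well, and $L(x)=0$.

Suppose that the word is not in the language. Fix a real $x$ and a good $\sigma$. Let $n_i$ be an integer nearest to $Nx/p_\sigma(i)$. Define $\psi(i)=1$ if $n_i\equiv1\pmod N$, and $\psi(i)=0$ otherwise. Take any $\rho$ for which $\psi$ is rejected. We claim that some test has loss at least $\varepsilon$.

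If not, then $(\mathrm B_t)$ gives $|\theta_t-n_{i_t}/N|<2\varepsilon/N$. By $(\mathrm A_t)$, the distance from $n_{i_t}/N$ to $[0,1/N]+\mathbb Z$ is less than $\varepsilon+2\varepsilon/N<1/N$. Thus $n_{i_t}$ is $0$ or $1$ modulo $N$, so $\theta_t$ is within $2\varepsilon/N$ of $\psi(i_t)/N$ modulo 1. For the rejected pattern $s=(\psi(i_1),\dots,\psi(i_g))$, the sum in $(\mathrm C_s)$ is therefore within $2\varepsilon=1/(4N)$ of an integer. That test has loss at least $1/(4N)>\varepsilon$, a contradiction.

Averaging over $\sigma$, $\rho$ and the choice of test gives $L(x)\ge\frac12\cdot\frac12\cdot2^{-g-1}\varepsilon$. We define $2\gamma$ to be this number. □

**Theorem 3.1** *With independent discrete distributions,* TWO-STAGE THRESHOLD *is* NEXP*-complete. Moreover, it is* NEXP*-hard to distinguish optimal value $0$ from optimal value at most $-\gamma$.*

*This holds for instances with one first-stage variable, continuous and unbounded, and one integer second-stage variable, also unbounded. The second stage is always feasible when the first stage is, and each random entry is $0$ or $1$ with probability $1/2$. In addition, either of the following restrictions may be imposed.*

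*(a) Only entries of $\mathbf T$ are random, and these occur in equations. All data are integers bounded by an absolute constant, $c=0$, and the second-stage value always lies in $[-1/2,0]$.*

*(b) Only entries of $\mathbf q$ are random.*

PROOF. By Proposition 2.1 and Lemma 3.1, it suffices to turn an instance of SUCCINCT ARC FITTING into a program with first-stage region $x\ge4$ and objective $F(x)=-L(x)$. We may assume that the circuit consists of AND and NOT gates.

We represent a bit $\beta$ by a second-stage variable with value $\beta x$. The basic device is the usual linearization of a product [11], with the decision $x$ in the role of the large constant:

$$0\le z\le u,\qquad 0\le v-z\le x-u.\tag{1}$$

If $u=\beta x$ with $\beta\in\{0,1\}$, and $0\le v\le x$, then the unique solution of (1) is $z=\beta v$.

Introduce variables $u_1,\dots,u_m$ for the inputs of the circuit, and one variable $z$ for each gate. A NOT gate with input $u$ is described by $z=x-u$. An AND gate with inputs $u,v$ is described by (1). If $u_i=\omega_ix$ for all $i$, then by induction every gate variable equals $x$ times the value of its gate on input $\omega$.

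For an output number, say $M=\sum_j2^jM_j$, and a quantity $v\in[0,x]$, we apply (1) to each bit $M_j$ and to $v$. Combining the results by Horner's rule, we obtain a variable $[Mv]$ whose value is forced to be $Mv$. Only coefficients $0,\pm1,\pm2$ are needed. We may take $v=1$ or $v=x$ here.

Now add variables $t,\lambda,\mu\in[0,x]$ and the equations

$$[Mt]=[ax],\qquad [M\lambda]=[l\cdot1],\qquad [M\mu]=[r\cdot 1].\tag{2}$$

Let $\mathcal S(x,u)$ be the system constructed so far, with $x$ and $u$ regarded as parameters. For $u=\omega x$ it has exactly one solution, and in this solution $t=ax/M$, $\lambda=l/M$ and $\mu=r/M$.

Finally, add a continuous variable $s\ge0$, an integer variable $y\ge0$, and the constraints

$$\lambda-s\le t+2-y\le\mu+s.\tag{3}$$

Let $u=\omega x$. Then $t+2\ge\mu$, so a negative $y$ would never allow a smaller $s$ than $y=0$ does. Hence the least feasible $s$ is $\ell(x,\omega)$.

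For (a), impose the equations $u_i=\boldsymbol\omega_ix$ with independent fair bits $\boldsymbol\omega_i$, and maximize $-s$. Then $F(x)=Q(x)=-L(x)$.

For (b), impose only $0\le u_i\le x$. The parameters of $\mathcal S(x,u)$ occur only in its right-hand side. By sensitivity and Hadamard's inequality, we can compute in polynomial time an integer $H\ge1$, independent of $x$ and $\omega$, with the following property. Every solution of $\mathcal S(x,u)$ is within $\ell_\infty$-distance $H\|u-\omega x\|_1$ of the unique solution of $\mathcal S(x,\omega x)$. By (3), every feasible second-stage solution therefore satisfies

$$s\ge\ell(x,\omega)-2H\|u-\omega x\|_1\qquad\text{for all }\omega.\tag{4}$$

For a constant $C>0$, add variables $v_i=2Cu_i$ and maximize $\sum_i(\mathbf q_iv_i-Cu_i)-s$. Consider any realization $q\in[0,1]^m$. Let $\omega_i=1$ if $q_i>1/2$, and $\omega_i=0$ otherwise. Writing $(\cdot)^+$ for the positive part, the objective equals

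$$Cx\sum_i(2q_i-1)^+-C\sum_i|2q_i-1|\,|u_i-\omega_ix|-s.$$

Let $V$ be its optimal value minus the first term. Since $u=\omega x$ is feasible, and by (4),

$$-\ell(x,\omega)\le V\le0,\qquad\text{and}\quad V=-\ell(x,\omega)\ \text{ if }\ C|2q_i-1|\ge2H\text{ for all }i.\tag{5}$$

Take the $\mathbf q_i$ to be fair bits, $C=2H$ and $c=-Cm/2$. Then again $F(x)=-L(x)$. □

In case (b) all constraints are deterministic, so the equations can be written as pairs of inequalities without affecting independence. In case (a), a constant number of samples estimates $F(x)$ at any given $x$ to within $\gamma/4$, with probability $0.99$. The difficulty there lies entirely in the choice of $x$.

The same gap is NEXP-hard when *all* variables are integer. Delete $t,\lambda,\mu$, and replace (2) and (3) by $y\le x$ and

$$[l\cdot1]-s\le[ax]+2[M\cdot1]-[My]\le[r\cdot1]+s.$$

For $u=\omega x$ this forces $s\ge M\ell(x,\omega)\ge\ell(x,\omega)$. If $x\ge4$ is an integer and $\ell(x,\omega)=0$, then $s=0$ is attained with $0\le y\le x/2+2\le x$ and with all variables integral. In case (b) we treat $y$ as a further parameter of $\mathcal S$ and replace $2H$ by $5H$.

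The argument for the $\mathrm{NP}^{\sharp\mathrm P}$ bound in [10] requires a first-stage decision that can be guessed in polynomial time. The decisions used above have exponentially many digits. We show next that short decisions suffice once any of three features of the construction is removed.

**Theorem 3.2** *With discrete distributions,* TWO-STAGE THRESHOLD *is in* PSPACE *in each of the following cases.*

*(i) The region $\{x\ge0\mid Ax\le b\}$ is bounded.*

*(ii) The second-stage constraints include a constant upper bound on each integer second-stage variable. This covers the case in which there is no such variable.*

*(iii) Only $\mathbf h$ is random.*

PROOF. Call a number, vector or inequality *short* if its encoding length is bounded by a polynomial in the input size. A pointed polyhedron defined by short inequalities, however many, has short vertices and short integral extreme rays [24, Theorem 10.2]. Call $x$ *admissible* if it is feasible for the first stage and $F(x)>-\infty$.

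Write all second-stage constraints, including $y\ge0$, as inequalities with $W$ integral. Let $f_k(r)=\max\{(q^k)^Ty\mid Wy\le r\}$, without integrality. The dual polyhedron $D_k=\{\pi\ge0\mid W^T\pi=q^k\}$ is nonempty. So $f_k(r)$ is finite exactly when $\rho^Tr\ge0$ for all extreme rays $\rho$ of $D_k$, and it is then the minimum of $\pi^Tr$ over the vertices $\pi$ of $D_k$.

Let $\bar x$ be admissible. For each $k$ choose a vertex $\pi_k$ that is optimal for $h^k-T^k\bar x$. The *cell* of $\bar x$ is the polyhedron $P$ of all real $x\ge0$ with $Ax\le b$ such that

$$\rho^T(h^k-T^kx)\ge0,\qquad(\pi-\pi_k)^T(h^k-T^kx)\ge0$$

for all $k$ and all extreme rays $\rho$ and vertices $\pi$ of $D_k$. It contains $\bar x$ and is defined by short inequalities. On $P$ we have $f_k(h^k-T^kx)=\pi_k^T(h^k-T^kx)$.

Put $\Gamma(e)=c^Te+\sum_kp^kf_k(-T^ke)$, and consider the condition

$$\Gamma(e)>0\ \text{ for some real } e\in[0,1]^n\text{ with }Ae\le0.\tag{U}$$

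If (U) holds, the deterministic equivalent has a rational improving ray, which can be scaled to be integral. It is then unbounded whenever it is feasible.

*Step 1: reduction to a box.* We claim that there is a short integer $R$ with the following property. For each rational admissible $\bar x$ there is an admissible $x\in[0,R]^n$, which satisfies $F(x)\ge F(\bar x)$ if (U) fails. This is immediate in case (i), so assume (ii) or (iii).

Let $e$ be a short integral extreme ray of the cell $P$ of $\bar x$. The inequalities of $P$ give $f_k(-T^ke)=-\pi_k^TT^ke$. Let $d^k$ be an optimal vertex for this linear program. It is short, and we can arrange that its integer coordinates have integral values. In case (ii) they are zero. In case (iii) one vector $d^k$ serves for all $k$, and we multiply it and $e$ by its common denominator. Normalize all extreme rays of $P$ in this way.

The slack $\sigma^k=-T^ke-Wd^k\ge0$ is short. Let $\Delta$ bound the subdeterminants of $W$. We can choose a short integer $\Lambda\ge1$, independent of $\bar x$, $e$ and $k$, such that

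$$(\Lambda-1)\sigma^k_i\ge n_1\Delta\|W_i\|_1\qquad\text{whenever }\sigma^k_i>0,$$

where $W_i$ is row $i$ of $W$. Now $\bar x$ is a convex combination of vertices of $P$ plus a non-negative combination of at most $n$ extreme rays. So, for a suitable short $R$, the inequality $\|\bar x\|_\infty>R$ implies $\bar x-\Lambda e\in P$ for one of these rays $e$.

Fix $k$, and let $y'$ be optimal for the relaxed second stage at $\bar x-\Lambda e$. Then $y'+\Lambda d^k$ is feasible for the relaxation at $\bar x$. It is optimal, because its value is $\pi_k^T(h^k-T^k\bar x)$. By proximity there is an optimal mixed integer solution $\bar y=y'+\Lambda d^k+w$ at $\bar x$ with $\|w\|_\infty\le n_1\Delta$.

The slack vector of $\bar y$ is non-negative and is at least $\Lambda\sigma^k-Ww$. By the choice of $\Lambda$ it is therefore at least $\sigma^k$. This says exactly that $\bar y-d^k$ is feasible at $\bar x-e$. Hence $\bar x-e$ is admissible and

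$$F(\bar x-e)\ge F(\bar x)-\Gamma(e).$$

If (U) fails, then $\Gamma(e)\le0$ by homogeneity. Each such step lowers the sum of the coordinates of $\bar x$ by at least 1, so repeating it proves the claim.

*Step 2: a short optimum in the box.* Suppose that $[0,R]^n$ contains an admissible point. Then the deterministic equivalent restricted to this box has a rational optimal solution, with first-stage part $\bar x$. Apply proximity to an optimal vertex of each relaxed second stage. It gives optimal recourse decisions $\bar y^k$ whose integer coordinates are short.

Add equations fixing the integer coordinates of $\bar x$ and of every $\bar y^k$. What remains is a linear two-stage problem with short data in each scenario. Its objective is at most $F$, equals $F$ at $\bar x$, and is affine on the cell of $\bar x$ for this new problem. That cell is a polytope with short vertices. One of these vertices therefore maximizes $F$ in the box.

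*Step 3: the algorithm.* Enumerate all $x$ up to the length given by Step 2. For each $x$ and each scenario, the second-stage value is short or $-\infty$, and can be computed in polynomial space.

The sum defining $F(x)$ may have exponentially many digits. However, iterated sums and products of integers can be computed in logarithmic space [14]. Hence the sign of a sum of rationals can be found in space logarithmic in the length of their list. Recomputing the terms on demand, we compare $F(x)$ with $\theta$ in polynomial space.

Condition (U) is itself a threshold problem with a bounded first stage, and is decided in the same way. We accept if some enumerated admissible $x$ has $F(x)>\theta$, or if (U) holds and some enumerated $x$ is admissible. A yes-instance always has a rational witness, so Steps 1 and 2 show that this is correct. □

### 3.2 Continuous distributions

The preceding reduction survives when the fair bits are replaced by uniform costs, which are the random parameters used in [10, Theorem 3.2].

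**Theorem 3.3** *Suppose that only entries of $\mathbf q$ are random, and that they are independent and uniform on $[0,1]$. It is* NEXP*-hard to distinguish optimal value $0$ from optimal value at most $-\gamma$. This holds with one unbounded continuous first-stage variable and one unbounded integer second-stage variable.*

PROOF. Use the program of Theorem 3.1(b) with $C=2Hm/\gamma$ and $c=-Cm/4$. The bits $\omega_i$ defined by $\mathbf q$ are fair and independent, and $E[(2\mathbf q_i-1)^+]=1/4$. The condition in (5) fails with probability at most $2Hm/C=\gamma$. Since $\ell\le1/2$, we get

$$-L(x)\le F(x)\le\min\{0,\,-L(x)+\gamma/2\}.$$

Now apply Lemma 3.1. □

For the exact problem we can say much more. We reduce from Hilbert's tenth problem in the following form.

**Definition 3.2** DIOPHANTINE SOLVABILITY. *Let $D(z_1,\dots,z_{n-1})$ be a fixed polynomial with integer coefficients. Given an integer $a\ge0$, decide whether $D$ has a zero in non-negative integers with $z_1=a$.*

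By the Davis–Putnam–Robinson–Matiyasevich theorem there is a polynomial $D$ for which this problem is undecidable [20]. We fix one.

**Theorem 3.4** *There is a family of two-stage programs $\mathrm{SP}(a)$, $a=0,1,2,\dots$, differing only in the right-hand side of one first-stage equation, with the following properties.*

*(a) The first-stage variables are continuous and range over an unbounded polyhedron. The recourse matrix is $W=-I$, and exactly one second-stage variable is integer.*

*(b) Only entries of $\mathbf T$ are random, and they are independent and uniform on $[0,1]$.*

*(c) Each $\mathrm{SP}(a)$ has an optimal solution, and an explicit feasible solution $x^a$ of value $0$.*

*(d) No algorithm decides, given $a$, whether $x^a$ is optimal. No algorithm computes, given $a$, an upper bound on the norm of some optimal solution.*

*In particular,* TWO-STAGE THRESHOLD *with independent uniform distributions is undecidable.*

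The proof rests on two expectations. A continuous recourse variable yields the reciprocal of a product of linear forms. An integer recourse variable yields such a reciprocal with the opposite sign, together with a penalty for leaving the half-integers. We then show that one term of the second kind is enough to express any polynomial. Below, all $\boldsymbol\xi$'s are independent and uniform on $[0,1]$.

**Lemma 3.2** *If $L_1,\dots,L_N\ge1/2$, then*

$$E\Big[\Big(\frac12-\sum_{i=1}^N\boldsymbol\xi_iL_i\Big)^+\Big]=\frac{\kappa}{L_1\cdots L_N},\qquad\text{where }\ \kappa=\frac1{2^{N+1}(N+1)!}.$$

PROOF. The vector $(\boldsymbol\xi_iL_i)_i$ is uniform on a box of volume $L_1\cdots L_N$. This box contains the simplex $\{v\ge0\mid\sum_i v_i\le1/2\}$, and the integral of $1/2-\sum_i v_i$ over the simplex is $\kappa$. □

For the second expectation, let $z\in\mathbb R^n_{\ge0}$, let $k$ be a positive multiple of 4, and put $N=k(n+1)$. Define

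$$x_0=\tfrac12,\quad x_j=z_j+\tfrac12\ \ (1\le j\le n),\quad S=\sum_{j=0}^nx_j,\quad \Pi=\prod_{j=0}^nx_j^k,\quad \delta=\max_j\operatorname{dist}(z_j,\mathbb Z).\tag{6}$$

For odd $m$ let $\chi(m)=(-1)^{(m-1)/2}$, and put

$$G_0=\sum_{m\ge1\text{ odd}}\frac{\chi(m)}{(\pi m)^{N+1}}.$$

The series is alternating, so $0<G_0\le\pi^{-N-1}$. Since $N$ is even, Euler's classical formula gives $G_0=|E_N|/(2^{N+2}N!)$, where $E_N$ is the $N$th Euler number. Thus $G_0$ is rational.

We separate the rounding function into a linear and a periodic part, as is customary for integer recourse (see [23]).

**Lemma 3.3** *Let $\mathbf U=\frac34+\sum_{j=0}^n\sum_{i=1}^k\boldsymbol\xi_{ji}x_j$. Then*

$$E\lceil\mathbf U\rceil=\frac54+\frac{kS}2-\frac{G_0\,(1-\Phi(z))}{\Pi},$$

*where $\Phi$ is bounded and continuous, vanishes at integral $z$, and satisfies $\Phi(z)\ge2\delta^2$.*

PROOF. The function $\lceil t\rceil-t-1/2$ has the Fourier series $\sum_{m\ge1}\sin(2\pi mt)/(\pi m)$, which converges in $L^2$ on bounded intervals. The density of $\mathbf U$ is bounded and has bounded support, so we may take expectations term by term.

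The variable $\mathbf U$ is symmetric about its mean $\tau=3/4+kS/2$. By independence,

$$E[\sin(2\pi m\mathbf U)]=\sin(2\pi m\tau)\prod_{j=0}^n\Big(\frac{\sin\pi mx_j}{\pi mx_j}\Big)^k.$$

For even $m$ this is zero, because $x_0=1/2$.

Write $z_j=z_j^*+\delta_j$ with $z_j^*$ a nearest integer, and let $\eta=\frac k2\sum_j\delta_j$. As $4$ divides $k$, we have $\tau\equiv3/4+\eta\pmod1$. For odd $m$ it follows that $\sin(2\pi m\tau)=-\chi(m)\cos(2\pi m\eta)$. Also $\sin^k(\pi mx_0)=1$, and $\sin^k(\pi mx_j)=\cos^k(\pi m\delta_j)$ for $j\ge1$. The stated formula therefore holds with

$$\Phi(z)=\frac1{G_0}\sum_{m\text{ odd}}\frac{\chi(m)(1-\phi(m))}{(\pi m)^{N+1}},\qquad\phi(m)=\cos(2\pi m\eta)\prod_{j=1}^n\cos^k(\pi m\delta_j).$$

Each $\phi(m)$ is a continuous function of $z$, and the series converges uniformly. So $\Phi$ is bounded and continuous. It vanishes when $\delta=0$.

A product of cosines is an average of cosines. Precisely, $\phi(m)=E[\cos m\mathbf Z]$, where $\mathbf Z$ is the sum, with independent random signs, of $2\pi\eta$ and of $k$ copies of each $\pi\delta_j$. The inequality $1-\cos mt\le m^2(1-\cos t)$ now gives

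$$0\le1-\phi(m)\le m^2(1-\phi(1)).$$

Since $N\ge4$ and $G_0\le\pi^{-N-1}$, we obtain

$$\Phi(z)\ge(1-\phi(1))\Big(1-\sum_{m\ge3}m^{1-N}\Big)\ge\frac{1-\phi(1)}2.$$

Finally $\phi(1)\le\cos^2\pi\delta$, so $1-\phi(1)\ge\sin^2\pi\delta\ge4\delta^2$. □

PROOF OF THEOREM 3.4. Let $d$ be the degree of $D$, and let $B$ be $d$ times the sum of the absolute values of its coefficients. With one additional variable $z_n$, put

$$R(z)=z_n^2\,\big(4D(z_1,\dots,z_{n-1})^2-1\big).$$

Choose a multiple $k$ of 4 with $k\ge2d+2$, and use the notation (6). Replace each monomial $z^\beta$ of $R$ by $(2x_0)^{k-|\beta|}\prod_j(x_j-x_0)^{\beta_j}$. This does not change its value, and gives

$$R(z)=\sum_\alpha r_\alpha x^\alpha$$

with integers $r_\alpha$. Here $\alpha$ ranges over the vectors in $\mathbb Z_{\ge0}^{n+1}$ with sum $k$. Choose an integer $C$ larger than $2B^2$ and than every $|r_\alpha|$. Using multinomial coefficients, define the positive rational weights

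$$w_\alpha=\frac1\kappa\Big(r_\alpha+C\binom k\alpha\Big),\qquad w_0=\frac C{G_0}.$$

For each $\alpha$, let $L_{\alpha1},\dots,L_{\alpha N}$ be the list that contains $S$ exactly $k$ times and each $x_j$ exactly $k-\alpha_j$ times. It has $k+k(n+1)-k=N$ members, and their product is $S^k\Pi/x^\alpha$.

*The program.* The first-stage constraints of $\mathrm{SP}(a)$ are

$$x_0=\tfrac12,\qquad x_1=a+\tfrac12,\qquad x_j\ge\tfrac12\ \ (2\le j\le n),\qquad S=\sum_{j=0}^nx_j.$$

The first-stage profit is $w_0(5x_0+kS)/2$. The second stage has an integer variable $y_0\ge0$ and continuous variables $y_\alpha\ge0$. It is

$$\max\Big\{-w_0y_0-\sum_\alpha w_\alpha y_\alpha\ \Big|\ y_0\ge\mathbf U,\ \ y_\alpha\ge\frac12-\sum_{i=1}^N(1-\boldsymbol\xi_{\alpha i})L_{\alpha i}\ \ \forall\alpha\Big\}.$$

To make each $\boldsymbol\xi$ a separate entry of $\mathbf T$, add to the first stage $k$ copies of each of $x_0,\dots,x_n,S$, tied to the originals by equations. In each second-stage row, put the random coefficients on distinct copies and the deterministic coefficients on the originals. Then (a) and (b) hold.

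*The objective.* The optimal $y_0$ is $\lceil\mathbf U\rceil$, and the optimal $y_\alpha$ is the positive part of its lower bound. Since $1-\boldsymbol\xi_{\alpha i}$ is uniform on $[0,1]$, Lemma 3.2 and the multinomial theorem give

$$\sum_\alpha w_\alpha E[y_\alpha]=\sum_\alpha\Big(r_\alpha+C\binom k\alpha\Big)\frac{x^\alpha}{S^k\Pi}=\frac{R(z)}{S^k\Pi}+\frac C\Pi.$$

By Lemma 3.3, the first-stage profit minus $w_0E[y_0]$ is $C(1-\Phi(z))/\Pi$. The terms $C/\Pi$ cancel, and we are left with

$$F(x)=-\frac{R(z)+CS^k\Phi(z)}{S^k\Pi}.\tag{7}$$

*The sign of the optimum.* Let $x^a$ be the point with $z=(a,0,\dots,0)$. Then $F(x^a)=0$. Suppose that $D$ has a zero in non-negative integers with $z_1=a$. Extend it by $z_n=1$. At this point $R(z)=-1$ and $\Phi(z)=0$, so $F(x)>0$.

Conversely, let $x$ be feasible and let $z^*$ be an integer vector nearest to $z$. Then $z^*\ge0$ and $z_1^*=a$. We claim that

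$$F(x)>0\quad\text{implies}\quad D(z^*)=0.\tag{8}$$

Assume $D(z^*)\ne0$. If $|D(z)|\ge1/2$, then $R(z)\ge0$, and $F(x)\le0$ by (7).

Otherwise $|D(z)-D(z^*)|\ge1/2$. On the segment from $z$ to $z^*$ all coordinates lie in $[0,S]$, and $S\ge1$. The mean value theorem therefore gives $BS^d\delta\ge1/2$. Consequently

$$CS^k\Phi(z)\ge4B^2S^{2d+2}\delta^2\ge S^2\ge z_n^2\ge-R(z),$$

and again $F(x)\le0$. This proves (8).

So $x^a$ is optimal exactly when $a$ is a no-instance of DIOPHANTINE SOLVABILITY. This proves the first statement in (d).

*Optimal solutions.* The function $F$ is continuous, and $R(z)/S^k$ and $\Phi(z)$ are bounded. Since all $x_j\ge1/2$, we have $\Pi\to\infty$, and hence $F(x)\to0$, as $\|x\|\to\infty$. If $F$ takes a positive value, it therefore attains its maximum. If it does not, then $x^a$ is optimal. This proves (c).

Finally, suppose that we could compute a bound $\beta$ on the $\ell_\infty$-norm of some optimal solution. For a yes-instance, (8) would give a zero of $D$ with $z_1=a$ and all coordinates at most $\beta+1$. A finite search would then decide DIOPHANTINE SOLVABILITY. This completes the proof of (d). □

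In this family, $Q(x)$ is rational for rational $x$ and can be computed in polynomial time. Indeed, integrating $\lceil t\rceil-t-1/2$ a total of $N$ times expresses its expectation at $\mathbf U$ as $1/\Pi$ times a fixed rational combination of $2^N$ values of a periodic Bernoulli polynomial, and $N$ is a constant. So the undecidability does not come from the cost of integration.

The single integer variable cannot be removed, or moved to the first stage.

**Theorem 3.5** *If all second-stage variables are continuous, then* TWO-STAGE THRESHOLD *with independent uniform or discrete distributions is decidable. Unbounded integer first-stage variables are allowed.*

PROOF. We first construct a first-order formula over the real field that defines the graph of $Q$. Summing over the values of the discrete entries, we may assume that the vector $\boldsymbol\xi$ of random entries is uniform on a box $\Xi$.

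For fixed $x$, the set of $\xi$ for which the second stage is feasible is closed. So $Q(x)>-\infty$ exactly when it is feasible for all $\xi\in\Xi$, which is a first-order condition. Assume that this holds.

Write the second stage with inequalities and add slack variables. For a basis $\mathcal B$, let $\Xi_{\mathcal B}(x)$ be the set of $\xi\in\Xi$ for which $\mathcal B$ is primal and dual feasible. This is a polytope whose defining coefficients are polynomials in $x$. These polytopes cover $\Xi$, and on each of them the second-stage value is a polynomial in $(x,\xi)$. By inclusion and exclusion, $Q(x)\operatorname{Vol}(\Xi)$ is a finite signed sum of integrals of polynomials over intersections of these polytopes.

Such an intersection either has empty interior, and contributes zero, or has a triangulation with a computably bounded number of simplices. It is a first-order statement that given simplices have disjoint interiors and have the intersection as their union. The integral of a polynomial over a simplex is the absolute value of a determinant times an explicit polynomial in $x$ and the vertices. Quantifying over the vertices gives the required formula.

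Since $F$ is concave, the set $\{x\ge0\mid Ax\le b,\ F(x)>\theta\}$ is convex. So is its projection onto the integer coordinates. Khachiyan and Porkolab [18] give an algorithm that decides whether a convex set, presented by a first-order formula over the reals, contains an integer point. If there are no integer coordinates, Tarski's decision procedure suffices. □

## 4 Complexity of multi-stage problems with integer recourse

Consider the standard multi-stage model, in which the distributions do not depend on earlier decisions. Its threshold problem asks whether some feasible policy has expected value greater than $\theta$. The decisions of a policy may depend only on the parameters observed so far.

**Corollary 4.1** *Suppose that integer and unbounded variables are allowed, and that the parameters are independent. Let the number of stages be any fixed number at least two, or be part of the input. The threshold problem is* NEXP*-complete for discrete distributions and undecidable for uniform distributions.*

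PROOF. The lower bounds follow from Theorems 3.1 and 3.4 by adding empty stages. For discrete distributions the scenario tree has at most exponentially many nodes. With one decision vector for each node we obtain a mixed integer program of exponential size, and the proof of Proposition 2.1 applies. □

Thus, in the general mixed integer formulation with discrete distributions, any number of stages can be reduced to two in polynomial time. The corollary says nothing about multi-stage *linear* programs.

## 5 Postlude

With discrete independent parameters, the general two-stage problem of [10] is NEXP-complete. Unless PSPACE = NEXP, this degree of hardness needs three things together: an unbounded first-stage region, an unbounded integer recourse variable, and randomness in the costs or the technology matrix. We have not determined the exact complexity of the three restricted cases in Theorem 3.2.

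With uniform parameters, one unbounded integer recourse variable separates decidability from undecidability. Theorem 3.4 concerns exact optimality and the location of optimal solutions. It does not rule out computing the optimal value to a prescribed additive error, and for that task our lower bound is the NEXP-hardness of Theorem 3.3. We do not know whether this bound is tight. Nor do we know whether the exact problem with integer recourse and uniform distributions is always decidable when the first-stage region is bounded.
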